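# The minimax cost of the horizon for treatment effect estimation over time with latent effect heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous treatment effects (HTEs) of long treatment sequences are hard to learn because each sequence is exponentially rare. Overlap-weighted meta-learners adapt to this rarity, but they leave open how many trajectories a horizon of $T$ decisions requires. We answer this question when treatments interact over bounded lags and individual effects vary along $p$ known and $q$ unknown factors. The individual loadings are latent, and the covariate dynamics and treatment feedback are arbitrary. Let the propensities be known and lie in $[\eta,1-\eta]$, and put $r=p+2q$ and $I=-\frac12\log\{4\eta(1-\eta)\}$. We prove that the minimax root mean squared error from $n$ trajectories is

$$\exp\left\{-(1+o(1))\,\frac{r!}{2}\Big(\frac{r}{r+1}\Big)^{r}\,\frac{(\log n)^{r+1}}{(IT)^{r}}\right\}$$

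whenever $T^{r/(r+1)}\ll\log n\ll T$. Consistent estimation is possible if and only if $\log n/T^{r/(r+1)}\to\infty$. Thus the required sample size is subexponential in the horizon, and each dimension of latent heterogeneity changes its exponent. The risk is attained by a new meta-learner that uses inverse propensities only inside $r$ short time windows.

## 1 Introduction

Personalized medicine often requires comparing two sequences of future treatments, given a patient's history. Meta-learners do this by regressing a pseudo-outcome on that history (Frauen et al., 2025). Their main obstacle is overlap, since the probability of following a given sequence is a product of $T$ propensities. Hess et al. (2026) respond with an overlap-weighted orthogonal (WO) learner, which emphasizes the histories where both sequences are most likely.

However, over long horizons both sequences are unlikely at *every* history. If propensities are at most $1-\eta$ and $\log n=o(T)$, then with probability tending to one nobody in the sample follows either sequence. A successful learner must then borrow from other sequences, and this requires structure.

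A standard choice is a distributed-lag model with individual coefficients. In this model, treatments have lasting effects and interact only with nearby treatments, and patients differ along a few latent dimensions. Even so, borrowing is difficult under feedback. An early treatment changes later treatments, and the change can depend on the same latent traits that determine their effects.

In this work, we determine how much can be borrowed.

1. The required sample size is $\exp(\Theta(T^{r/(r+1)}))$. One unknown factor gives the exponent $2/3$, and two give $4/5$.
2. We obtain the logarithm of the minimax risk with its exact leading constant. The error is the unweighted error for the original causal estimand.
3. We assume no Markov property, mixing or decay of effects, and we do not require the latent traits to be recoverable.

Our **contributions** are **(1)** a window-weighted meta-learner, **(2)** a packing lemma that locates its windows, and **(3)** a matching lower bound for all estimators.

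## 2 Related work

Three lines of work are relevant.

① **Overlap over time.** The WO-learner extends the weighting of the R-learner (Nie and Wager, 2021) to treatment sequences. Like the doubly robust (DR) learner, its pseudo-outcome contains a patient's final outcome only if that patient follows a whole target sequence. McClean et al. (2025) and McClean and Díaz (2025) address poor overlap by changing the estimand. These works do not give minimax rates for a growing horizon.

② **Structure across sequences.** Structural nested and marginal structural models share parameters between sequences (Robins, 1994; Robins et al., 2000). Two quantitative results are closest to ours.

- Lewis and Syrgkanis (2021) analyze recursive g-estimation with effects specified through observed variables. Their Theorem 3 has a factor $(\kappa^T-1)/(\kappa-1)$, which is exponential when their feedback parameter $\kappa$ exceeds one.
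- Agarwal et al. (2026) use additive latent factor models and allow unobserved confounding. Their time-varying model needs donors who remain untreated up to each time. Under our positivity condition, late donors of this kind are exponentially rare.

Additivity is known to help greatly without feedback (Swaminathan et al., 2017). The difficulty of combining random coefficients with feedback is classical in panel data (Chamberlain, 2022).

③ **Off-policy evaluation.** Markov structure can remove the exponential dependence on the horizon (Liu et al., 2018). Under mixing, Hu and Wager (2023) weight only the most recent decisions. For online learning in mixtures of $M$ Markov decision processes, Kwon et al. (2024) use interventions at up to $2M-1$ times. Our learner shares the idea of acting on few times, but selects them from the effect profiles. Jajoo (2026) proves exponential hardness under history-dependent logging in a different latent-state model.

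**Research gap:** To our knowledge, earlier work gives neither a subexponential upper bound nor the minimax dependence on the horizon for latent effect heterogeneity under arbitrary feedback.

Our proofs borrow four general ideas: truncated importance sampling at the Kullback–Leibler scale (Chatterjee and Diaconis, 2018), minimum-distance selection (Yatracos, 1985), proportional betting (Kelly, 1956), and the realization of a martingale as a posterior process (Aumann and Maschler, 1995).

## 3 Problem formulation

**Setup:** Let $H_1$ be the history available at prediction time. There are $T$ further treatments $A=(A_1,\dots,A_T)\in\{\pm1\}^T$, with histories $H_{t+1}=(H_t,A_t,X_{t+1})$ and a final outcome $Y\in[-1,1]$. The covariates $X_t$ take values in arbitrary spaces with at least two points and may include intermediate outcomes. We observe $n$ independent trajectories.

Each patient has an unobserved variable $U$. The law of $(U,H_1)$ and the law of $X_{t+1}$ given $(U,H_t,A_t)$ are arbitrary and unknown.

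**Identifiability:** For a fixed $\eta\in(0,\frac12)$, we assume

$$\mathbb P(A_t=a_t\mid U,H_t)=\pi_t(a_t\mid H_t)\in[\eta,1-\eta].$$

This is sequential ignorability with one-step positivity. The potential outcome $Y[a]$ arises by replacing the treatment mechanism with the fixed sequence $a$. Propensities are known, except in Remark 1. We write

$$I=-\tfrac12\log\{4\eta(1-\eta)\},\qquad \theta=\tfrac12\log\frac{1-\eta}{\eta}.$$

Thus $e^{-2IT}$ is the smallest possible product of the normalized overlap weights $4\pi_t(1-\pi_t)$.

**Estimation task:** For two sequences $\bar a,\bar b$, the conditional average treatment effect (CATE) is

$$\mu(h)=\mathbb E\big[Y[\bar a]-Y[\bar b]\mid H_1=h\big].$$

We assume that $\mu$ lies in a fixed known class $\mathcal G$ of $[-2,2]$-valued functions. The class contains the constants, and its sup-norm metric entropy at scale $\varepsilon$ is bounded by a polynomial in $1/\varepsilon$. Suitable Hölder balls on a cube are examples.

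**Definition 3.1 (Latent effect model).** A function on $\{\pm1\}^T$ is *$w$-local* if it is a sum of functions of at most $w$ consecutive coordinates. We assume

$$\mathbb E[Y\mid U,H_T,A_T]=\alpha(U)+\sum_{j=1}^{p+q}\beta_j(U)\,\phi_j(A),\tag{1}$$

where $|\beta_j|\le1$ and each factor $\phi_j$ is $w$-local with $|\phi_j|\le1$. The first $p$ factors are known and the other $q$ are unknown. We put $r=p+2q\ge1$.

The variable $U$ may contain all exogenous noise. Then (1) says that $Y[a]=\alpha+\sum_j\beta_j\phi_j(a)$, so effects mediated by covariates are allowed. Examples include:

- a distributed lag with random coefficients in a known basis;
- a linear dynamical system with patient-specific sensitivity to the dose ($q=1$);
- $q$ latent responder types, each with its own unknown lag profile.

**Minimax risk:** For always-treat against never-treat, define

$$\mathfrak R_{n,T}=\sup_{\pi,\phi_1,\dots,\phi_p}\ \inf_{\hat g}\ \sup_{\mathbb P}\ \mathbb E\,\|\hat g-\mu\|_{L_2(\mathbb P)}.$$

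The inner supremum runs over the model with the given propensities and known factors. Our upper bound holds for every pair $\bar a,\bar b$.

Throughout, $p,q,w,\eta$ and $\mathcal G$ are fixed, $T\to\infty$, and $n=n_T$. We use

$$L=\log n,\qquad \ell_*=\frac{r!}{2}\Big(\frac r{r+1}\Big)^r\frac{L^{r+1}}{(IT)^r},\qquad S_*=\frac{(r+1)IT}{rL}.\tag{2}$$

These quantities satisfy $2\ell_*S_*^r/r!=L$.

## 4 Window-weighted meta-learner

We seek a weight $W$ that reproduces the target contrast of every factor, separately for each value of $U$. Then $WY$ is a valid pseudo-outcome, whatever the loadings are.

A contrast at one time measures the effect of that treatment, plus the effects of the later treatments that it changes. We remove the nearest of these later effects by inverse propensity weighting over a short window. We cancel the rest with further contrasts, one dimension at a time.

Each cancellation multiplies the logarithm of the weight by roughly $T/L$. Accuracy $e^{-\ell}$ is therefore affordable when $\ell(T/L)^r\lesssim L$, which explains the order of $\ell_*$.

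### 4.1 Window weights

Split time into $J=\lceil T/m\rceil$ consecutive blocks of length $m\ge w$, the last possibly shorter. Let $F$ be a $w$-local vector-valued function, and write $\|F\|=\max_a\|F(a)\|$. Under the uniform law on sequences, put

$$F_k=\mathbb E_{\rm unif}[F\mid\text{blocks}\le k]-\mathbb E_{\rm unif}[F\mid\text{blocks}<k].$$

Then $F_k$ depends only on blocks $k-1$ and $k$, and it averages to zero over block $k$. For an interval $G$ of blocks, let

$$F_G=\sum_{k\in G}F_k,\qquad \rho_F(k)=\max_{G\subseteq[k,J]}\|F_G\|,\qquad \rho_F(J+1)=0.$$

Note that $\rho_F(1)\le2\|F\|$. The next definition applies to any maps $F_1,\dots,F_J$ from sequences to a Euclidean space of dimension $d$.

**Definition 4.1 (Plans).** A *plan* consists of a set $\mathcal W$ of blocks that is a union of at most $d$ intervals (the *windows*), and at most $d$ *pivots* $(k_i,a^i,\Lambda_i)$. Here $k_i\in\mathcal W$, $a^i$ is a sequence, and $\Lambda_i>0$ is a scale. Put

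$$z_i=F_{k_i}(a^i),\qquad \mathcal K_k=\Big\{\sum_{i:\,k_i>k}c_iz_i:\ |c_i|\le\Lambda_i\Big\}.$$

The plan has *tolerance* $\delta$ if, for all sequences $a$ and intervals $G$,

- **(P1)** $\operatorname{dist}(F_G(a),\mathcal K_0)\le\delta$;
- **(P2)** $\operatorname{dist}(\Lambda_iF_G(a),\mathcal K_{\max G})\le\delta$ whenever $G\cap\mathcal W=\emptyset$ and $\min G>k_i$.

Its *size* is $\max\{1,\max_i\Lambda_i\}$, and its *load* is $\max\{1,\max_i\Lambda_i\rho_F(k_i)\}$.

Condition (P1) says that the pivots can represent the target. Condition (P2) says that later pivots can cancel the side effects of earlier ones.

**Definition 4.2 (Window weights).** Fix a plan with tolerance $\delta$ and a number $\gamma>0$. Call the blocks $k_i-1$ and $k_i$ *pivot blocks*. A *gap* is a maximal interval containing neither window blocks nor pivot blocks.

*(i) Reweighting.* Let $R$ be the product of $1/\{2\pi_t(A_t\mid H_t)\}$ over the reweighted times. All times in pivot blocks are reweighted. In any other block of $\mathcal W$, times are reweighted in order until the product within that block first exceeds $e^{(I+\gamma)m}$.

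*(ii) Contrasts.* Let $\iota^i_k=2^{|\text{block }k|}\,\mathbf 1\{A=a^i\text{ on block }k\}$ and $\iota^i_0=1$. Put $\chi_i=\iota^i_{k_i-1}(\iota^i_{k_i}-1)$.

*(iii) Cancellation.* By (P1), choose numbers $|c_i^0|\le2\Lambda_i$ with

$$\Big\|F(\bar a)-F(\bar b)-\sum_ic_i^0z_i\Big\|\le2\delta.$$

For each gap $G$ after $k_i$, (P2) gives functions $h_{iGj}$ of the value of $F_G$ such that

$$|h_{iGj}|\le\frac{\Lambda_j}{\Lambda_i},\qquad\Big\|F_G-\sum_{j:\,k_j>\max G}h_{iGj}z_j\Big\|\le\frac{\delta}{\Lambda_i}.\tag{3}$$

Define the coefficients in increasing order of $k_j$, and then the weight, by

$$c_j=c_j^0-\sum_{i,\,G:\ k_i<\min G,\ \max G<k_j}c_i\chi_ih_{iGj},\qquad W=R\sum_ic_i\chi_i.\tag{4}$$

**Theorem 4.3 (Individual-level balance).** *Suppose $L=o(T)$ and $\ell_*\to\infty$. Fix $\sigma\in(0,1)$, and put $\ell=(1-\sigma)\ell_*$ and $\varepsilon=e^{-\ell}$. There are constants $c,C>0$ such that the following holds for all large $T$. For any $w$-local functions $\phi_1,\dots,\phi_r$ bounded by one, there is a window weight $W$ satisfying*

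$$\mathbb E[W\mid U,H_1]=0,\qquad\big|\mathbb E[W\phi_j(A)\mid U,H_1]-\phi_j(\bar a)+\phi_j(\bar b)\big|\le C\ell\varepsilon\quad(j\le r),$$

$$|W|\le n^{1-c},\qquad\mathbb E[W^2\mid U,H_1]\le n^{1-c},$$

*under every covariate process.*

*Proof.* See Supplement A.1. We construct many plans whose windows have small total length, and select one by averaging. ∎

With known factors, one can regress $WY$ on $H_1$ with any regression method. With unknown factors, we compare two candidates using a weight that balances both. This is why an unknown factor counts twice in $r$.

> **Algorithm 1 (Window-weighted learning).**
>
> 1. Take a minimal sup-norm $\varepsilon$-net $\mathcal G_\varepsilon$ of $\mathcal G$, and a minimal $1/n$-net $\Psi$ of the admissible $q$-tuples of factors.
> 2. For $\psi,\psi'\in\Psi$, apply Theorem 4.3 to $(\phi_1,\dots,\phi_p,\psi,\psi')$. Set $\xi_{\psi\psi'}=\xi_{\psi'\psi}=WY$.
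> 3. With $\mathbb P_n$ and $\|\cdot\|_n$ the empirical mean and $L_2$ norm, minimize
> $$\mathcal L(\psi,g)=\max_{\psi'\in\Psi,\ g'\in\mathcal G_\varepsilon}\frac{\big|\mathbb P_n[(g-g')(\xi_{\psi\psi'}-g)]\big|}{\|g-g'\|_n+\varepsilon}$$
> over $\Psi\times\mathcal G_\varepsilon$. Return the component $\hat g$ of a minimizer $(\hat\psi,\hat g)$.

### 4.2 Minimax optimality

Our main theorem shows that no estimator improves on this learner, even in the leading constant of the exponent.

**Theorem 4.4 (Minimax risk).** *Suppose $\log n=o(T)$.*

*(a) If $\ell_*\to\infty$, then*

$$\mathfrak R_{n,T}=\exp\{-(1+o(1))\,\ell_*\}.$$

*For each fixed $\sigma$, Algorithm 1 has risk $O(\ell_*e^{-(1-\sigma)\ell_*})$. The lower bound already holds with additive factors, binary covariates and outcomes, and a constant CATE.*

*(b) If $\ell_*$ is bounded, then $\liminf\mathfrak R_{n,T}>0$.*

*Proof.* The upper bound is in Supplement A.1 and the lower bound is in Supplement A.2. The lower bound constructs two models with different CATEs. In $r$ successive stages, the treatment policy steers the difference of their outcome regressions toward zero. When the steering falls behind, the covariates reveal more about a latent loading, which makes the steering stronger. ∎

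**Corollary 4.5 (Cost of the horizon).** *The minimax risk tends to zero if and only if $\log n/T^{r/(r+1)}\to\infty$. For each sufficiently small fixed $\varepsilon$, the least sample size $n_\varepsilon$ giving risk at most $\varepsilon$ is $\exp(\Theta(T^{r/(r+1)}))$. If instead $1\ll\log(1/\varepsilon)\ll T$, then*

$$\log n_\varepsilon=(1+o(1))\Big(\frac{2\log(1/\varepsilon)}{r!}\Big)^{1/(r+1)}\Big(\frac{r+1}{r}\,IT\Big)^{r/(r+1)}.$$

*Proof.* The risk is nonincreasing in $n$. The first and last claims follow from Theorem 4.4, applied along subsequences and solved for $\log n$. For fixed $\varepsilon$, the first claim rules out $\log n_\varepsilon/T^{r/(r+1)}\to\infty$ along any subsequence. Part (b), at $n=\lceil\exp(T^{r/(r+1)})\rceil$, gives the lower bound for small $\varepsilon$. ∎

• **Remark 1 (Estimated propensities):** Suppose an independent estimate $\hat\pi\in[\eta,1-\eta]$ satisfies $\sum_t\mathbb E|\hat\pi_t-\pi_t|\le n^{-b}$ for some fixed $b\in(0,1)$. Replacing $\pi$ by $\hat\pi$ gives a law with the same CATE. By stepwise coupling, it is within total variation $n^{-b}$ of the truth. Running Algorithm 1 with $\hat\pi$ on $\lfloor n^{b/2}\rfloor$ trajectories therefore adds at most $4n^{-b/2}$ to its risk bound. The order of the exponent and the consistency threshold are preserved.

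• **Remark 2 (Interactions):** Some restriction on interactions is necessary. With the single known factor $\mathbf 1\{a=\bar a\}$ and $\pi_t(\bar a_t\mid H_t)=\eta$, detecting an effect takes order $\eta^{-T}$ trajectories.

## 5 Implications

| Effect model | $r$ | $\log(1/\mathfrak R_{n,T})$ to first order | Trajectories for fixed accuracy |
|---|---|---|---|
| One known factor | 1 | $\frac14\,L^2/(IT)$ | $\exp\Theta(T^{1/2})$ |
| One unknown factor | 2 | $\frac49\,L^3/(IT)^2$ | $\exp\Theta(T^{2/3})$ |
| One known, one unknown | 3 | $\frac{81}{64}\,L^4/(IT)^3$ | $\exp\Theta(T^{3/4})$ |
| Two unknown factors | 4 | $\frac{3072}{625}\,L^5/(IT)^4$ | $\exp\Theta(T^{4/5})$ |

In every row, the CATE can be learned from a sample in which nobody follows either target sequence. In no row does a polynomial sample size suffice. All rows share the same overlap condition, so that condition alone does not determine the difficulty.

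**Limitations:** The result is asymptotic and worst-case over lag profiles and policies, and particular profiles can be much easier. The exact constant assumes known propensities. Algorithm 1 searches over nets, and we make no computational or empirical claim for it. We do not cover growing $r$ or low-order interactions between distant treatments.

**Conclusion:** In the latent effect model, the dimension of individual heterogeneity determines the power of $T$ in the logarithm of the required sample size. One-step overlap determines the constant in front of it.

## A Proofs

### A.1 Upper bound

#### A.1.1 Lemmas (upper bound)

**Lemma A.1 (Adding a pivot).** *Let $F$ have dimension $d$ and $\rho_F(1)\le1$. Let $u$ be a unit vector and $P$ the projection onto $u^\perp$. Take a $(d-1)$-dimensional plan for $PF$ with tolerance $\delta$, whose load computed with $\rho_F$ is at most $\Gamma$.*

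*Let $z\ne0$ be a value of $F_k$, and let $k'\ge k$. Add the window $[k,k']$ and a pivot in block $k$ with vector $z$ and scale $d\Gamma/\|z\|$. If the enlarged plan has size $\Lambda$, then its tolerance for $F$ is at most*

$$\max\Big\{\delta+d\Gamma\,\big\|u-z/\|z\|\big\|,\ \ \Lambda\rho_F(k'+1)\Big\}.$$

*Proof.* In (P2) with $\min G>k'$, the vector has norm at most $\Lambda\rho_F(k'+1)$, so we approximate it by zero. This covers every instance of (P2) for the new pivot.

The remaining cases are (P1), and (P2) for an old pivot with $\max G<k$. In both, the vector $y$ to be approximated has norm at most $\Gamma$, and the new pivot is available. The old plan gives an allowed combination $y'$ of old pivots with $\|P(y-y')\|\le\delta$ and $\|y'\|\le(d-1)\Gamma$. Hence $y-y'=su+P(y-y')$ with $|s|\le d\Gamma$. Approximate $y$ by $y'+sz/\|z\|$. ∎

**Lemma A.2 (Packing).** *For each $d\ge0$ there is a constant $C_d$ with the following property. Let $J\ge2$, $\ell\ge1$, $\varepsilon=e^{-\ell}$ and $\Theta=\ell+\log J$. Suppose $F$ has dimension $d$, $\rho_F(1)\le1$, and $F_k=0$ for $k>N$, where $N\le J$. Then there are plans indexed by $j=1,\dots,J$, and integers $v_j\ge0$ with $\sum_jv_j\le N$, such that plan $j$ satisfies*

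$$|\mathcal W|\le v_j+C_d,\qquad\text{tolerance}\le C_d(v_j+1)\varepsilon,$$

$$\log(\text{size})\le\frac{\ell j^d}{d!}+C_d\Theta J^{d-1},\qquad\log(\text{load})\le C_d\Theta J^{d-1}.$$

*Proof.* We use induction on $d$. If $d=0$ or all $F_k$ vanish, take empty plans. Otherwise we may assume $\rho_F(1)=1$, because scaling $F$ down only reduces the tolerance and load of a plan. Constants $C$ below depend only on $d$.

*Step 1: the last pivot.* If $d=1$, put $x_j=y_j=0$. If $d\ge2$, put

$$x_j=\frac{\ell j^{d-1}}{(d-1)!}+C_{d-1}\Theta J^{d-2},\qquad y_j=x_j+B\Theta J^{d-2},$$

where $B$ is a sufficiently large constant depending on $d$. In either case, $e^{x_j}$ bounds the size of plan $j$ in dimension $d-1$. Define

$$D_0=B\Theta J^{d-1},\qquad D_j=D_{j-1}+y_j+\ell,\qquad N_j=\max\{k:\rho_F(k)\ge e^{-D_j}\}.$$

Then $1\le N_0\le\dots\le N_J\le N$, and summation gives

$$D_j\le\ell j^d/d!+C\Theta J^{d-1}.\tag{5}$$

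Fix $j$ and put $v_j'=N_j-N_{j-1}$. We have

$$\rho_F(N_{j-1})\le\sum_{k=N_{j-1}}^{N_j}\|F_k\|+\rho_F(N_j+1),\qquad \rho_F(N_j+1)<e^{-D_j}\le\tfrac12\rho_F(N_{j-1}).$$

So some $F_k$ with $k\in[N_{j-1},N_j]$ has a value $z$ with $\|z\|\ge\rho_F(N_{j-1})/(2v_j'+2)$.

We will apply Lemma A.1 with this $z$ and the window $[k,N_j]$, to an old plan with size at most $e^{D_0}$ and load bound $\Gamma\le e^{y_j}$. The enlarged plan then has

$$\Lambda\le2d(v_j'+1)\varepsilon e^{D_j},\qquad\Lambda\rho_F(N_j+1)\le2d(v_j'+1)\varepsilon,\qquad\text{load}\le2dJe^{y_j}.\tag{6}$$

By (5), its size and load are as claimed. It remains to supply the old plan.

*Step 2: a reference direction.* If $d=1$, let $u_0$ be any unit vector. If $d\ge2$, put

$$\Gamma'=\exp\{(1+C_{d-2})\Theta J^{d-2}\},\qquad\lambda=\ell+\log\Gamma',\qquad M=\max_k\|F_k\|e^{\lambda k}\ge1/J.$$

Let $k_0$ attain this maximum, and let $u_0$ be the direction of a longest value of $F_{k_0}$. The vector $u_0$ does not depend on $j$.

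Let $P_0$ project onto $u_0^\perp$. Apply the induction hypothesis once to the family $P_0F_k\mathbf 1\{k\le N_0\}$. This gives *reference plans* and integers $v_j''$ with $\sum_jv_j''\le N_0$. Discard any of their pivots after block $N_0$, since those vectors vanish. Set $v_j=v_j'+v_j''$, so that $\sum_jv_j\le N_J\le N$.

*Step 3: $z$ is close to the reference direction.* Suppose $z/\|z\|$ is within $\varepsilon e^{-x_j}$ of $u_0$ or $-u_0$. This always holds if $d=1$.

Use reference plan $j$. Its size, and hence its load for $F$, is at most $\Gamma=e^{x_j}\le e^{D_0}$. Reading it as a plan for the untruncated family $P_0F$ increases its tolerance by at most $e^{x_j}\rho_F(N_0+1)\le e^{x_j-D_0}\le\varepsilon$. Lemma A.1 with $u=\pm u_0$, together with (6), gives tolerance $C(v_j+1)\varepsilon$ and $|\mathcal W|\le v_j+C$.

*Step 4: $z$ is not close to the reference direction.* Now $d\ge2$. Let $P$ project onto $z^\perp$, so that $\|Pu_0\|\ge\varepsilon e^{-x_j}/2$. Let $k_1$ maximize $\|PF_k\|e^{\lambda k}$, and let $z'$ be a longest value of $PF_{k_1}$. Comparison with $k_0$ and summation of geometric series give

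$$\|z'\|\ge\tfrac12\varepsilon e^{-x_j}Me^{-\lambda k_1},\qquad\rho_F(k_1)\le2Me^{-\lambda k_1},\qquad\rho_{PF}(k_1+1)\le2e^{-\lambda}\|z'\|.\tag{7}$$

Apply the induction hypothesis in dimension $d-2$ to the projection of $F$ orthogonal to $z$ and $z'$. One of its $J$ plans has $v\le1$. That plan has at most $C$ window blocks, tolerance at most $C\varepsilon$, and size at most $\Gamma'$.

Extend it to a plan for $PF$ by Lemma A.1, using $z'$ and the window $\{k_1\}$. The resulting size is $(d-1)\Gamma'/\|z'\|$. By (7), the tolerance is at most $C\varepsilon$, and

$$\text{load for }F\le4d\Gamma'e^{x_j+\ell}\le e^{y_j},\qquad\text{size}\le2dJ\Gamma'e^{x_j+\ell+\lambda J}\le e^{D_0},$$

provided $B$ is large enough. This is the old plan required in Step 1. Lemma A.1 with $u=z/\|z\|$ gives tolerance $C(v_j'+1)\varepsilon$ and $|\mathcal W|\le v_j'+C$. ∎

**Lemma A.3 (From plans to weights).** *Let $F$ be $w$-local with values in $\mathbb R^r$ and $\|F\|\le\frac12$. Take a plan with tolerance $\delta$, size $\Lambda$ and load $\Gamma$, and put $\zeta=\exp\{-\gamma^2m/(2\theta^2)\}$. Conditionally on $(U,H_1)$, the weight (4) satisfies*

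$$\mathbb EW=0,\qquad\|\mathbb E[WF(A)]-F(\bar a)+F(\bar b)\|\le C(\delta+J\zeta\Gamma).$$

*Both $|W|$ and the conditional mean of $W^2$ are at most*

$$\Lambda^2\exp\{(I+\gamma)m|\mathcal W|+C(m+|\mathcal W|)\}.$$

*Here $C$ depends only on $r$ and $\eta$.*

*Proof.* Condition on $(U,H_1)$. Whether a time is reweighted is decided by the past. Hence $R$ is the density of the law $Q$ that assigns treatment by a fair coin at reweighted times and leaves all other mechanisms unchanged. Under $Q$, each pivot block is uniform given the past.

Consider another window block. If all of it were assigned by fair coins, the increments $-\log\{2\pi_t(A_t\mid H_t)\}$ would have conditional means at most $I$ and ranges at most $2\theta$. By the maximal Azuma–Hoeffding inequality, reweighting stops early with conditional probability at most $\zeta$. The block is therefore conditionally within total variation $\zeta$ of uniform. Thus every window or pivot block satisfies

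$$\|\mathbb E_Q[F_k\mid\text{past before block }k]\|\le2\zeta\|F_k\|.\tag{8}$$

Since $k_i-1$ belongs to no gap, $c_i$ depends only on blocks up to $k_i-2$. Uniformity of the pivot blocks gives

$$\mathbb E_Q[c_i\chi_i]=0,\qquad\mathbb E_Q[c_i\chi_iF_k]=0\ \ (k<k_i),\qquad\mathbb E_Q[c_i\chi_iF_{k_i}]=\mathbb E_Q[c_i]\,z_i,$$

and $\mathbb E_Q|c_i\chi_i|\le2\mathbb E_Q|c_i|$. In particular, $\mathbb EW=0$.

There are at most $r$ pivots and $r+1$ gaps. Induction in (4) therefore yields

$$\mathbb E_Q|c_i\chi_i|\le C\Lambda_i,\qquad|c_i\chi_i|\le C4^{rm}\Lambda_i.$$

Using (8),

$$\mathbb E[WF(A)]=\sum_i\mathbb E_Q[c_i]z_i+\sum_i\ \sum_{\text{gaps }G\text{ after }k_i}\mathbb E_Q[c_i\chi_iF_G]+O(J\zeta\Gamma).$$

Substituting (3) costs $O(\delta)$. By (4), the coefficient of each $z_j$ then equals $c_j^0$. This proves the bias bound.

Finally, $\log R\le(I+\gamma)m|\mathcal W|+(|\mathcal W|+2rm)\log(1/\eta)$. Since $\mathbb ER=1$, we have $\mathbb ER^2\le\sup R$, and the last claim follows. ∎

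#### A.1.2 Theorems (upper bound)

When $L=o(T)$ and $\ell_*\to\infty$, definition (2) gives

$$S_*\to\infty,\qquad L\asymp\ell_*S_*^r,\qquad T\asymp LS_*,\qquad\ell_*=o(L),\qquad T=O(L^2).\tag{9}$$

**Proof of Theorem 4.3.** Put

$$F=\frac{(\phi_1,\dots,\phi_r)}{2\sqrt r},\qquad S=\lfloor S_*\rfloor,\qquad K=\min\{\ell,\log S\},\qquad m=\lceil L/K\rceil.$$

Then $K\to\infty$, $m\to\infty$, $m=o(L)$ and $J\asymp KS$. So eventually $m\ge w$ and $J\ge S$. Moreover,

$$\Theta J^{r-1}=O\big(L(\log S)^r/S\big)=o(m).$$

Apply Lemma A.2 with $d=r$ and $N=J$, and average over the first $S$ plans. Since $mJ\le T+m$,

$$\frac1S\sum_{j\le S}\big\{Imv_j+2\log(\text{size}_j)\big\}\le\frac{IT}{S}+\frac{2\ell S^r}{(r+1)!}+o(L)=\Big(\frac r{r+1}+\frac{1-\sigma}{r+1}+o(1)\Big)L.$$

Choose a plan whose summand is at most the average. It has $v_j=O(K)=O(\ell)$, so its tolerance is $O(\ell\varepsilon)$.

Now apply Lemma A.3 with $\gamma=I\sigma/(2r+2)$. Since $\log(J\Gamma)+\ell=o(m)$, we have $J\zeta\Gamma\le\varepsilon$ for large $T$. The bound on $|W|$ and its second moment is $n^{1-\sigma/(2r+2)+o(1)}$. All estimates are uniform in the factors and the process. ∎

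**Proof of the upper bound in Theorem 4.4.** The $w$-local functions form a space of dimension at most $T2^w$. A volume argument gives $\log|\Psi|\le qT2^w\log(3n)$. By (9), both $\log|\Psi|$ and $\log|\mathcal G_\varepsilon|$ are at most $n^{o(1)}$, and $\varepsilon=n^{-o(1)}$.

Let $\psi^*$ and $g^*$ be net points closest to the unknown factors and to $\mu$. We have $\mathbb E[|W|\mid U,H_1]\le\sqrt n$. Replacing the true factors by $\psi^*$ thus changes $\mathbb E[WY\mid H_1]$ by at most $q/\sqrt n$, and it changes $\mu$ by at most $2q/n$. By (1) and Theorem 4.3,

$$\big|\mathbb E[\xi_{\psi^*\psi'}\mid H_1]-g^*\big|\le b:=C\ell\varepsilon\qquad\text{for all }\psi'\in\Psi.$$

Each variable $(g-g')(\xi_{\psi\psi'}-g)$ or $(g-g')^2$ has absolute value and second moment at most $Cn^{1-c}$. By Bernstein's inequality and a union bound, all their empirical means are within $\varepsilon^2$ of their expectations with probability at least $1-1/n$.

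On this event, $\|g-g'\|_{L_2}\le\|g-g'\|_n+\varepsilon$ for all net points. Hence

$$\mathcal L(\hat\psi,\hat g)\le\mathcal L(\psi^*,g^*)\le b+\varepsilon.$$

Both maxima contain a comparison that uses $\xi=\xi_{\hat\psi\psi^*}$. Therefore

$$\|\hat g-g^*\|_n^2=\mathbb P_n[(\hat g-g^*)(\xi-g^*)]-\mathbb P_n[(\hat g-g^*)(\xi-\hat g)]\le2(b+\varepsilon)(\|\hat g-g^*\|_n+\varepsilon).$$

It follows that $\|\hat g-\mu\|_{L_2}=O(\ell\varepsilon)$. The complementary event contributes at most $4/n$ to the risk. Since $\sigma$ is arbitrary, the upper bound follows. ∎

### A.2 Lower bound

Assume $L=o(T)$ and $\ell_*\to\infty$. Notation introduced in this subsection is local to it. Fix $\sigma\in(0,1)$ and put

$$S=(1-\sigma)S_*,\qquad L'=(1+\sigma)L,\qquad\ell=\frac{r!\,L'}{2S^r}=\frac{1+\sigma}{(1-\sigma)^r}\,\ell_*.$$

For $s\in[0,S]$, define

$$u_i(s)=\frac{\ell s^i}{i!}\quad(0\le i\le r),\qquad y_i(s)=\frac{2(S-s)^{r+1-i}}{(r+1-i)!}\quad(1\le i\le r+1).$$

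In particular, $u_0\equiv\ell$ and $y_{r+1}\equiv2$.

**Lag profiles.** We use $r$ consecutive stages. Within stage $i$, number the times from $1$ and start with $D_1=0$. Given $D_t$, let $s_t\in[0,S]$ solve $u_i(s_t)=\min\{D_t,u_i(S)\}$, and put

$$B_t=\frac{y_i(s_t)+\sqrt S}{\theta},\qquad\lambda_t=\log\Big(1+\frac{I}{\theta(B_t+1)}\Big),\qquad D_{t+1}=D_t+\lambda_t.$$

The stage length $T_i$ is the last $t$ with $D_t<u_i(S)$, so $s_{T_i+1}=S$. The lag weights are

$$f_t=\frac{e^{-D_t}}{\sum_{t'\le T_i}e^{-D_{t'}}}.$$

The sequence $B_t$ is nonincreasing. For large $T$ we have $B_t\ge1$ and $\lambda_t\le1$, and $B_1=O(S^r)=o(L)$.

**Covariates and treatments.** We define a reference law $\mathbb P_\circ$ with constant $H_1$ and covariates $X_t\in\{\pm1\}$. It uses a multiplier $\kappa_t>0$, specified below, that is determined before $X_t$ and is nondecreasing within each stage. Put $\bar\kappa_t=\min\{\kappa_t,1\}$ and $M_t=\bar\kappa_tX_t$.

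At the very first time, $X_1=1$. At the first time of each later stage, the covariate is a fair sign. At other times in a stage, its conditional mean is $M_{t-1}/\bar\kappa_t\in[-1,1]$. Thus $M_t$ is a martingale within each stage.

Let $\Delta_t$ be the sum of $f_{t'}M_{t'}A_{t'}$ over all times before $t$, including earlier stages. Let $\Delta$ be its final value. Choose the propensity so that

$$Z_t=-\operatorname{sgn}(\Delta_t)X_tA_t$$

equals $1$ with conditional probability $1-\eta$, where $\operatorname{sgn}(0)=1$. The signs $Z_t$ are independent, and

$$|\Delta_{t+1}|=\big||\Delta_t|-\bar\kappa_tf_tZ_t\big|,\qquad\mathbb Ee^{-\theta Z_t}=e^{-I}.\tag{10}$$

Within a stage, update the multiplier by

$$\kappa_{t+1}=\max\Big\{\kappa_t,\ \frac{|\Delta_{t+1}|}{B_{t+1}f_{t+1}}\Big\}.$$

Let $t_i^*$ be the first time in stage $i$ with $\kappa_t>1$, or $T_i+1$ if there is none. Write $s^{(i)}=s_{t_i^*}$. Stage 1 starts with $\kappa_1=e^{-\ell}$, and stage $i\ge2$ starts with

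$$\kappa_1=T^3\exp\{-u_{i-1}(s^{(i-1)})\}.$$

After the last stage, covariates and treatments are fair signs.

#### A.2.1 Lemmas (lower bound)

**Lemma A.4 (Schedule).** *For large $T$, we have $\sum_iT_i\le T$. Moreover, for all $z_1,\dots,z_r\in[0,S]$,*

$$\sum_{i=1}^{r+1}u_{i-1}(z_{i-1})\,y_i(z_i)\ge L',\tag{11}$$

*where the values $z_0$ and $z_{r+1}$ are irrelevant.*

*Proof.* Since $\log(1+x)\ge x/(1+x)$, we have $I/\lambda_t\le y_i(s_t)+\sqrt S+\theta+I$. Multiply by $\lambda_t$ and sum over the stage. Here $\sum_t\lambda_t\le u_i(S)+1=O(L)$. Also, $\sum_t\lambda_ty_i(s_t)$ is a left Riemann sum of a nonincreasing function, with mesh at most one. Hence

$$IT_i\le\int_0^Sy_i(s)u_i'(s)\,ds+y_i(0)+O(L\sqrt S)=\frac{L'S}{r+1}+o(T),$$

by the beta integral. Summing over stages gives $\sum_iT_i\le(1-\sigma^2+o(1))T$.

For (11), let $V_{(1)}\le\dots\le V_{(r)}$ be the order statistics of $r$ independent uniform points in $[0,S]$. For $1\le i\le r+1$, let $E_i$ be the event that $V_{(i-1)}\le z_{i-1}$ and $V_{(i)}>z_i$, omitting conditions with index $0$ or $r+1$.

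These events cover the sample space: take the first $i$ with $V_{(i)}>z_i$, or $i=r+1$ if there is none. A union bound over the choice of the lowest $i-1$ points gives

$$\mathbb P(E_i)\le\binom r{i-1}\Big(\frac{z_{i-1}}S\Big)^{i-1}\Big(1-\frac{z_i}S\Big)^{r+1-i}=\frac{u_{i-1}(z_{i-1})y_i(z_i)}{L'}.$$

Summing over $i$ proves (11). ∎

**Lemma A.5 (Steering).** *Under $\mathbb P_\circ$, we have $\mathbb E\Delta^2=o(1/n)$.*

*Proof.* *Step 1: the end of a stage.* We claim that $|\Delta_t|\le B_t\kappa_tf_t$ throughout stage $i$, and that the running sum at the end of the stage has absolute value at most

$$T^2\exp\{-u_i(s^{(i)})\}.\tag{12}$$

The first claim holds at the start of stage 1, where the sum is zero. At the start of a later stage, it follows from (12) for the previous stage and $f_1\ge1/T$. The update of $\kappa_t$ preserves it.

If $t_i^*=1$, then $s^{(i)}=0$, and (12) follows because the running sum never exceeds $r$ in absolute value. Otherwise take $t=t_i^*-1$. Then $|\Delta_t|\le B_1f_t$, and each remaining step of the stage changes the sum by at most $f_t$. Since $f_t\le\exp\{1-u_i(s^{(i)})\}$ and $e(B_1+T)\le T^2$, we obtain (12).

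*Step 2: growth of the multiplier.* Condition on the stages before stage $i$. Put $x_1=|\Delta_1|/(\kappa_1f_1)\le B_1$ and $O_1=0$, and define

$$\tilde x_{t+1}=e^{\lambda_t}|x_t-Z_t|,\qquad x_{t+1}=\min\{\tilde x_{t+1},B_{t+1}\},\qquad O_{t+1}=O_t+(\tilde x_{t+1}-B_{t+1})_+.$$

For $t<\min\{t_i^*,T_i\}$, equation (10) gives

$$x_{t+1}=\frac{|\Delta_{t+1}|}{\kappa_{t+1}f_{t+1}},\qquad\frac{\kappa_{t+1}}{\kappa_t}=1+\frac{O_{t+1}-O_t}{B_{t+1}}.$$

Since $B_t$ is nonincreasing, for $t\le T_i$ we get

$$t_i^*=t\quad\Longrightarrow\quad O_t>B_t\log(1/\kappa_1).\tag{13}$$

Put $\delta=\sigma/2$ and

$$\Phi_t=\big\{(1-\delta)e^{\theta(x_t-B_t)}+\delta\big\}e^{(1-\delta)\theta O_t}.$$

The inequality $e^{(1-\delta)v}\le(1-\delta)e^v+\delta$ gives

$$\Phi_{t+1}\le\big\{(1-\delta)e^{\theta(\tilde x_{t+1}-B_{t+1})}+\delta\big\}e^{(1-\delta)\theta O_t}.$$

The choice of $\lambda_t$ ensures $\tilde x_{t+1}\le\max\{x_t-Z_t,1\}+I/\theta$. By (10), the conditional mean of $e^{\theta\tilde x_{t+1}}$ is therefore at most $e^{\theta x_t}+e^{I+\theta}$. With $C=e^{I+\theta}/\delta$, this yields

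$$\mathbb E[\Phi_{t+1}\mid Z_1,\dots,Z_{t-1}]\le e^{\theta(B_t-B_{t+1})}\big(1+Ce^{-\theta B_t}\big)\Phi_t.$$

As $\Phi_1\le1$ and $T\asymp LS$,

$$\mathbb E\Phi_t\le\exp\{\theta B_1+CTe^{-\sqrt S}\}=e^{o(L)}.\tag{14}$$

*Step 3: combining the stages.* For $i\ge2$, we have $B_1=O(S^{r-1})$ and $\log T=o(\ell S)$, so $B_1\log T=o(L)$. Thus in every stage,

$$\theta B_t\log(1/\kappa_1)\ge u_{i-1}(s^{(i-1)})\,y_i(s_t)-o(L).$$

Apply Markov's inequality, using (13), (14) and $\Phi_t\ge\delta e^{(1-\delta)\theta O_t}$. Uniformly in $t$ and the past,

$$\mathbb P_\circ(t_i^*=t\mid\text{earlier stages})\le\exp\big\{-(1-\delta)\,u_{i-1}(s^{(i-1)})\,y_i(s_t)+o(L)\big\}.$$

This also holds for $t=T_i+1$, because $y_i(S)=0$.

Multiply these bounds over the stages, use (12) for the last stage, and sum over the at most $(T+1)^r$ values of $(t_1^*,\dots,t_r^*)$. By (11),

$$\mathbb E\Delta^2\le T^4(T+1)^r\exp\{-(1-\delta)L'+o(L)\}.$$

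This is $o(1/n)$, since $(1-\sigma/2)(1+\sigma)>1$ and $\log T=o(L)$. ∎

#### A.2.2 Theorem (lower bound)

**Proof of the lower bound in Theorem 4.4(a).** Return to the global time index. Define additive factors of sup norm one by

$$\phi^i(a)=\sum_{t\in\text{stage }i}f_ta_t.$$

The known factors are $\phi^1,\dots,\phi^p$. Let $M_t^i$ be zero before stage $i$, equal to $M_t$ during it, and frozen afterwards. For a set $\mathcal I$ of stages, put

$$N_t=\sum_{i\in\mathcal I}\ \sum_{t'<t,\ t'\in\text{stage }i}f_{t'}A_{t'}(M_{t'}-M_t^i).$$

Each of $N_t$ and $M_t^i$ is a function of $H_t$, and its conditional mean given $(H_{t-1},A_{t-1})$ is its previous value. Moreover, $|N_t|\le2r$, $|M_t^i|\le1$, and

$$N_T+\sum_{i\in\mathcal I}M_T^i\phi^i(A)=\sum_{i\in\mathcal I}\ \sum_{t\in\text{stage }i}f_tM_tA_t.\tag{15}$$

We now realize these martingales as posterior means of fixed individual traits. Put $C_0=4r(r+1)$, fix a sign $\varsigma$, and let $V_t=\varsigma\,(N_t,(M_t^i)_{i\in\mathcal I})/C_0$. Let $U=(\alpha,(\beta_i)_{i\in\mathcal I})$ take values among the signed coordinate vectors $\pm e_j$. Define

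$$\nu_t(\pm e_j)=\frac12\Big(\frac1{|\mathcal I|+1}\pm V_{t,j}\Big).$$

This is a strictly positive probability distribution with mean $V_t$. Draw $U$ from $\nu_1$, keep the propensities of $\mathbb P_\circ$, and for $t\ge2$ draw the covariate from

$$\mathbb P(X_t=x\mid U=u,H_{t-1},A_{t-1})=\mathbb P_\circ(X_t=x\mid H_{t-1},A_{t-1})\,\frac{\nu_t(u)}{\nu_{t-1}(u)}.$$

These probabilities sum to one by the martingale property. The ratios telescope, so $(H_T,A_T)$ has law $\mathbb P_\circ$, and the conditional law of $U$ given it is $\nu_T$.

Finally, let $Y\in\{\pm1\}$ have conditional mean $\alpha+\sum_{i\in\mathcal I}\beta_i\phi^i(A)\in[-1,1]$. The observed regression $\mathbb E[Y\mid H_T,A_T]$ is then $\varsigma/C_0$ times (15).

We use this construction twice.

- Model 1 has $\mathcal I=\{1,\dots,p+q\}$ and $\varsigma=1$.
- Model 0 has $\mathcal I=\{p+q+1,\dots,p+2q\}$ and $\varsigma=-1$, with zero loadings on the known factors.

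Both satisfy Definition 3.1, with the same propensities and known factors. Since $M_1^1=e^{-\ell}$ and $M_1^i=0$ for $i\ge2$, their CATEs are the constants $2e^{-\ell}/C_0$ and $0$.

The two models have the same law of covariates and treatments. Their outcome regressions lie in $[-\frac12,\frac12]$ and differ by $\Delta/C_0$. The Kullback–Leibler divergence between the two samples is therefore at most $2n\,\mathbb E\Delta^2/C_0^2$, which tends to zero by Lemma A.5. Le Cam's two-point bound gives

$$\mathfrak R_{n,T}\ge c\,e^{-\ell}=c\exp\Big\{-\frac{1+\sigma}{(1-\sigma)^r}\,\ell_*\Big\}$$

for a constant $c>0$ and all large $T$. Letting $\sigma\downarrow0$ proves the claim. ∎

**Proof of Theorem 4.4(b).** Suppose $\ell_*$ is bounded but $\mathfrak R_{n,T}\to0$ along a subsequence. Choose $n'\ge n$ whose value $\ell_*'$ in (2) tends to infinity so slowly that $\log n'=o(T)$ and $\ell_*'\le\frac12\log(1/\mathfrak R_{n,T})$. Monotonicity in the sample size and part (a) give

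$$\mathfrak R_{n,T}\ge\mathfrak R_{n',T}\ge\mathfrak R_{n,T}^{\,1/2+o(1)},$$

which contradicts $\mathfrak R_{n,T}\to0$. ∎
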